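\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem*{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\mb}{\mathbf}
\newcommand{\bs}{\boldsymbol}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\dx}{\dot{\mathbf{x}}}
\newcommand{\dy}{\dot{\mathbf{y}}}
\newcommand{\tx}{\widetilde{\mathbf{x}}}
\newcommand{\ty}{\widetilde{\mathbf{y}}}
\newcommand{\ze}{\boldsymbol{\zeta}}
\newcommand{\ch}{\boldsymbol{\chi}}
\newcommand{\ep}{\boldsymbol{\epsilon}}

\title{\textbf{Testing for Peer Effects with an Unknown Network\\ and Unknown Serial Dependence}}
\author{Claude}
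\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper develops a split-sample Anderson-Rubin (AR) test for peer effects in a panel of $n$ individuals and $T$ periods with two-way fixed effects and an unknown network. The errors are independent across individuals but may be heteroskedastic and serially dependent in an unknown way. Under a third-moment condition, the null distribution of the statistic is within $O(n^{-1/2})$ of the standard normal, uniformly in $T$ and in the regressors. If the error paths are identically distributed or symmetric, a sign-change version controls size in finite samples without any moments. In Gaussian designs with moderate interactions spread over many individuals, the test is consistent once the sum of squared peer effect coefficients dominates $n/T+\delta(n/T)^{3/2}$, where $\delta$ measures unstructured serial correlation. We prove that no test improves on this rate.
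\end{abstract}

\section{Introduction}

A researcher who suspects peer effects in panel data seldom knows who interacts with whom, and seldom knows how the shocks to an individual are correlated over time. The two problems are connected. When everyone is a potential peer, the combined influence of the peers' characteristics on one individual looks much like a serially correlated shock. A test has to tell them apart without a model for either.

\citet{JL} propose an AR test that uses the characteristics of all potential peers as instrumental variables (IVs). Their main result, Proposition 2, establishes asymptotic normality under two-way fixed effects. It requires i.i.d.\ errors with eight moments and fewer IVs than observations, which for a fully unknown network means $n<T$.

Three recent papers relax these conditions. \citet{CLG} allow heteroskedasticity and any relative growth of $n$ and $T$, provided that both diverge. Their errors remain conditionally independent over time with eight moments, and their regressors are i.i.d.\ or stationary. \citet{KMWZ} allow clustered errors if the model can still be estimated after any one cluster is deleted. An individual cannot be a cluster here, because deleting her removes all information on her own coefficients. \citet{BJ} allow serial dependence and heterogeneous slopes, with fixed $T$ and a high-level central limit assumption. Their statistic adds up pairwise scores, so effects of opposite sign can offset each other, and their weights for removing time effects are chosen with specific alternatives in mind.

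We construct a test that is robust to serial dependence at every panel length and needs no knowledge of the location or sign of the links. Let $\mb{A}=[\alpha_{ij}]$ be the matrix of peer effect coefficients and $L$ the number of regressors. There are three results.

First, Proposition \ref{p:size} bounds the error of the normal approximation by a multiple of $n^{-1/2}$, for every $T\ge L+2$ and every value of the regressors. It needs three moments and no independence over time. For i.i.d.\ errors, as in \citet{JL}, it also gives size control in finite samples.

Second, Proposition \ref{p:power} shows that the test is consistent in a class of Gaussian designs when $\sum_{i,j}\alpha_{ij}^2$ dominates
\begin{equation}\label{rate}
r^{*}=\frac{n}{T}+\delta\Big(\frac{n}{T}\Big)^{3/2}.
\end{equation}
The bounded number $\delta$ is unknown to the researcher. It is zero when the regressor is i.i.d.\ and the errors are serially uncorrelated. In that case, the sufficient condition of \citet[Theorem 2]{CLG} involves the larger quantity $(n/T)^{1/2}+(n/T)^{3/2}$.

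Third, Proposition \ref{p:lower} shows that (\ref{rate}) cannot be improved by any test. Unknown serial correlation therefore costs nothing in rate when $n=O(T)$, while in shorter panels it has a cost that cannot be avoided.

Our construction draws on several existing ideas. Split-sample AR tests go back to \citet{DJ}, and \citet{KR} show that splitting and self-normalization give normal limits in any dimension. The use of residuals as IVs under covariance restrictions is studied by \citet{HNT}. Sign-change tests are classical \citep{Efron,CRS}, and \citet{Halk} applies them to contrasts that annihilate fixed effects. Like \citet{BJ}, we remove the slopes by separate time-series regressions. The new ingredient is an IV built from a \emph{reverse} regression. It yields a statistic that is linear in the errors being tested, but whose mean is approximately a weighted sum of the squares $\alpha_{ij}^2$.

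Section \ref{s:idea} explains this idea without fixed effects. Section \ref{s:test} defines the test with fixed effects and establishes its validity. Section \ref{s:power} studies power, and Section \ref{s:con} concludes. The proofs are collected in the Appendix.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, $\bs{\iota}_T$ for a vector of ones, and $\Phi$ for the standard normal distribution function.

\section{Split-Sample AR Test for Peer Effects}\label{s:idea}

This section is motivation only, and the proofs do not rely on it. Consider
\[
y_{it}=\sum_{j\ne i}\alpha_{ij}y_{jt}+\beta x_{it}+\epsilon_{it},
\]
where $x_{it}$ and $\epsilon_{it}$ are centered, independent of each other and across individuals, with variances $\gamma$ and $\sigma_i^2$. Let $u_{it}=y_{it}-\beta x_{it}$, and let boldface letters such as $\mb{u}_i$ denote $T\times1$ paths.

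The statistics of \citet{JL} and \citet{CLG} are quadratic in the moments $\mb{x}_j'\mb{u}_i$. Squaring keeps different links from cancelling. However, under $H_0:\mb{A}=\mb{0}$, the conditional mean of $(\mb{x}_j'\mb{u}_i)^2$ is $\mb{x}_j'\Var(\ep_i)\mb{x}_j$. It involves all the autocovariances of individual $i$, and deleting diagonal terms does not remove them.

We replace the square by a product of two different measurements of the same link. Let $\omega_i=\beta^2\gamma+\sigma_i^2$. To first order in $\mb{A}$, for $i\neq j$,
\[
\E(y_{it}x_{jt})\approx\beta\gamma\alpha_{ij},\qquad
\E(x_{it}u_{jt})\approx\beta\gamma\alpha_{ji},\qquad
\E(y_{it}u_{jt})\approx\sigma_j^2\alpha_{ij}+\omega_i\alpha_{ji}.
\]
The last moment mixes the two directions of influence. To separate them, consider $v_{it}=\omega_ix_{it}-\beta\gamma y_{it}$. Under the null, it is proportional to the residual from regressing $x_{it}$ on $y_{it}$. Individual $i$ affects others only through $y_{it}$, so $\alpha_{ji}$ drops out and $\E(v_{it}u_{jt})\approx-\beta\gamma\sigma_j^2\alpha_{ij}$. Consequently,
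\begin{equation}\label{product}
(\mb{y}_i'\mb{x}_j)(\mb{v}_i'\mb{u}_j)\quad\text{has mean close to}\quad -T^2\beta^2\gamma^2\sigma_j^2\alpha_{ij}^2 .
\end{equation}
The sign is the same for all links. Under the null, the product is linear in $\ep_j$, and so it has mean zero whatever the serial dependence. If $i$ and $j$ range over disjoint sets of individuals, the sum of these products is a sum over $j$ of conditionally independent terms. It is the numerator of an AR statistic with the single generated IV $\sum_i\mb{v}_i\mb{y}_i'\mb{x}_j$.

\section{Split-Sample AR Test with Fixed Effects}\label{s:test}

The general model is
\begin{equation}\label{model}
\mb{y}_i=\sum_{j\ne i}\alpha_{ij}\mb{y}_j+\mb{X}_i\bs{\beta}+\xi_i\bs{\iota}_T+\bs{\eta}+\ep_i,\qquad i=1,\dots,n,
\end{equation}
where $\mb{X}_i$ is $T\times L$, $\xi_i$ and $\bs{\eta}$ are individual and time effects, and $\alpha_{ii}=0$. We assume $n\ge4$ and $T\ge L+2$. Let $\mb{X}$ collect all regressors, let $\mb{x}_i$ be the first column of $\mb{X}_i$, and let $\mb{J}=\mb{I}_T-\bs{\iota}_T\bs{\iota}_T'/T$. All random draws below are made independently of the errors. The test has three steps.

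\medskip\noindent\textbf{Step 1: residuals.} Draw $m=\lfloor n/4\rfloor$ disjoint pairs of individuals $(j_k,l_k)$ uniformly at random. Let $\cI$ be the set of the other $n_1=n-2m$ individuals. Put $\ty_k=\mb{J}(\mb{y}_{j_k}-\mb{y}_{l_k})/\sqrt2$, and define $\widetilde{\mb{X}}_k$ and $\tx_k$ in the same way. Let $\mb{M}_k$ be the projection onto the orthogonal complement of the columns of $[\bs{\iota}_T,\widetilde{\mb{X}}_k]$. Under the null,
\begin{equation}\label{resid}
\mb{M}_k\ty_k=\mb{M}_k(\ep_{j_k}-\ep_{l_k})/\sqrt2 .
\end{equation}

\noindent\textbf{Step 2: instruments.} For $i\in\cI$, put $\dy_i=\mb{J}(\mb{y}_i-n_1^{-1}\sum_{j\in\cI}\mb{y}_j)$, and define $\dx_i$ in the same way. The scaled reverse regression residual is
\[
\mb{v}_i=T^{-1}\{\|\dy_i\|^2\dx_i-(\dy_i'\dx_i)\dy_i\}.
\]
Let $\mathcal{D}$ be the space of matrices $\mb{J}(\mb{D}_1+\mb{D}_2)\mb{J}$ with $\mb{D}_1$ diagonal and $\mb{D}_2$ symmetric Toeplitz. Its dimension is at most $2T$. Let $\cH$ be the orthogonal projection of $T\times T$ matrices onto $\mathcal{D}^{\perp}$.\footnote{This projection extends the U-centering of \citet{SR}. It removes the noise caused by heteroskedasticity and by stationary serial correlation. It matters for power but plays no role in size.} Define
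\[
\mb{W}=\cH\Big(\sum_{i\in\cI}\dy_i\mb{v}_i'\Big),\qquad
\mb{z}_k^0=T^{-1}\|\tx_k\|^2\,\mb{M}_k\mb{W}'\tx_k .
\]
To keep a few pairs from dominating, we lengthen any IV that is unusually short. Let $\lambda=\frac13(m^{-1}\sum_k\|\mb{z}_k^0\|^3)^{1/3}$, or $\lambda=1$ if all the $\mb{z}_k^0$ vanish. Draw $\bs{\nu}_k$ independently and uniformly from the unit sphere in the range of $\mb{M}_k$, and set
\begin{equation}\label{pad}
\mb{z}_k=\mb{z}_k^0+2\lambda\,1\{\|\mb{z}_k^0\|<\lambda\}\,\bs{\nu}_k .
\end{equation}

\noindent\textbf{Step 3: test statistic.} With $\psi_k=\mb{z}_k'\mb{M}_k\ty_k$ and the convention $0/0=0$, let
\begin{equation}\label{AR}
AR_S=\frac{\sum_{k=1}^m\psi_k}{(\sum_{k=1}^m\psi_k^2)^{1/2}} .
\end{equation}
At level $\tau$, we reject when $|AR_S|>\Phi^{-1}(1-\tau/2)$. The sign-change version rejects when $\widehat{p}\le\tau$, where $\widehat{p}$ is the fraction of sign vectors $\bs{\varsigma}\in\{-1,1\}^m$ with $|\sum_k\varsigma_k\psi_k|\ge|\sum_k\psi_k|$.

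\medskip
We impose the first assumption below, together with either the second or the third.

\begin{description}
\item[Assumption 1] Given $\mb{X}$, the paths $\ep_1,\dots,\ep_n$ are independent.
\item[Assumption 2] $\E(\ep_i|\mb{X})=\mb{0}$, and there are positive numbers $\underline{\sigma}$ and $\overline{\sigma}$ such that $\E[(\mb{c}'\ep_i)^2|\mb{X}]\ge\underline{\sigma}^2$ and $\E[|\mb{c}'\ep_i|^3|\mb{X}]\le\overline{\sigma}^3$ for all $i$ and all unit vectors $\mb{c}$.
\item[Assumption 3] Given $\mb{X}$, either the paths $\ep_i$ are identically distributed, or each $\ep_i$ has the same distribution as $-\ep_i$.
\end{description}

By the Marcinkiewicz-Zygmund inequality, Assumption 2 holds with bounded $\overline{\sigma}/\underline{\sigma}$ when the $\epsilon_{it}$ are conditionally independent and centered, with bounded third moments and variances bounded away from zero. It continues to hold if each such path is multiplied by its own matrix with singular values bounded above and away from zero. These matrices may depend on $\mb{X}$, and neither stationarity nor mixing is needed. Assumption 3 also admits unit roots and errors without moments.

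\begin{proposition}\label{p:size}
Suppose Assumption 1 and $H_0:\mb{A}=\mb{0}$ hold. The following statements are true for every $n\ge4$, $T\ge L+2$, $\mb{X}$ and $\tau\in(0,1)$.

(i) Under Assumption 2, with $b_n=(\overline{\sigma}/\underline{\sigma})^3n^{-1/2}$ and an absolute constant $C$,
\[
\sup_{c\in\mathbb{R}}\big|\Pr(AR_S\le c\,|\,\mb{X})-\Phi(c)\big|\le Cb_n,
\qquad
\big|\Pr(\widehat{p}\le\tau\,|\,\mb{X})-\tau\big|\le Cb_n^{1/2}.
\]

(ii) Under Assumption 3, $\Pr(\widehat{p}\le\tau\,|\,\mb{X})\le\tau$.
\end{proposition}

\begin{remark}[Comparison of the null theory]
Read conditionally on $\mb{X}$, Assumption 1$'$ of \citet{JL} implies our Assumptions 1--3. Proposition \ref{p:size} needs no counterpart of their Assumptions 2$'$ and 3$'$ and no estimate of the kurtosis. Relative to \citet[Theorem 1]{CLG}, it dispenses with serial independence, with $T\to\infty$ and with all conditions on the regressors. Their theorem does allow some conditional variances to be zero, which we allow only in part (ii). $\blacksquare$
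\end{remark}

\section{Power and Optimality}\label{s:power}

As in the power analysis of \citet{JL}, we take a single regressor. Fix $\kappa\ge2$, and let $\delta\in[0,\kappa]$, which may vary with $n$ and $T$.

\begin{description}
\item[Assumption 4] (a) The paths $\mb{x}_i\sim N(\mb{0},\bs{\Gamma})$ and $\ep_i\sim N(\mb{0},\bs{\Sigma}_i)$, $i=1,\dots,n$, are mutually independent. The number $|\beta|$ and the eigenvalues of $\bs{\Gamma}$ and $\bs{\Sigma}_i$ lie in $[1/\kappa,\kappa]$.

(b) $\|\cH(\mb{J}\bs{\Sigma}_i\mb{J})\|_F\le\delta\sqrt T$ for all $i$, $\|\cH(\mb{J}\bs{\Gamma}\mb{J})\|_F\le\delta\sqrt T$, and $\min_c\|\bs{\Gamma}-c\mb{I}_T\|_F\le\delta T^{3/2}$.

(c) Either $\mb{A}$ has equal row sums, or $\bs{\eta}=\mb{0}$.
\end{description}

Part (b) is no restriction when $\delta=\kappa$. It holds with $\delta=0$ if the regressor is white noise and each error path is serially uncorrelated or stationary. It holds with $\delta=\kappa/T$ if all paths are stationary. Part (c) keeps the time effects additive in the reduced form, and it covers row-normalized networks.

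\begin{proposition}\label{p:power}
There are constants $\rho_0\in(0,1/2]$ and $C$, depending only on $\kappa$, such that, if Assumption 4 holds and $0<\|\mb{A}\|\le\rho_0$, then for every $c\ge1$,
\[
\Pr(|AR_S|\le c)\le Cc\left(\frac{r^{*}+\|\mb{A}\|^2}{\|\mb{A}\|_F^2}\right)^{1/2},
\]
where $r^{*}$ is defined in Equation (\ref{rate}).
\end{proposition}

Hoeffding's inequality gives $\widehat{p}\le2\exp(-AR_S^2/2)$. Hence both versions of the test are consistent when $\|\mb{A}\|_F^2/r^{*}\to\infty$ and $\|\mb{A}\|_F^2/\|\mb{A}\|^2\to\infty$. The second ratio is the stable rank of $\mb{A}$. It diverges, for example, in any network of bounded degree with a growing number of links of comparable size. The test uses neither $\delta$ nor $\kappa$.

For the converse, let $\mathcal{G}_0$ be the set of distributions satisfying Assumption 4 with $\mb{A}=\mb{0}$. Let $\mathcal{G}_1(r)$ be the set satisfying Assumption 4 with
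\[
\|\mb{A}\|\le\rho_0,\qquad \|\mb{A}\|_F^2\ge r,\qquad \|\mb{A}\|_F^2\ge n\|\mb{A}\|^2/54 .
\]
The last restriction only strengthens the lower bound.

\begin{proposition}\label{p:lower}
There is a constant $C$, depending only on $\kappa$, such that, for $0<r\le\rho_0^2n/54$, every test $\phi$, randomized or not, satisfies
\[
\inf_{\mathcal{G}_1(r)}\E\phi\le\sup_{\mathcal{G}_0}\E\phi+C\Big(\frac{r}{r^{*}}+\frac1n\Big).
\]
\end{proposition}

Thus $r^{*}$ is the minimax detection rate. As $n\to\infty$, our test is uniformly consistent over $\mathcal{G}_1(r)$ if $r/r^{*}\to\infty$. If $r/r^{*}\to0$, no test has nontrivial worst-case power, even a test that knows $\delta$ and is valid only for Gaussian data. Taking $r$ proportional to $n$ gives the panel length needed to detect interactions of fixed strength.

\begin{corollary}
Fix $0<c_0\le\rho_0^2/54$ and let $n\to\infty$. Under Assumption 4, consider all networks with $\|\mb{A}\|\le\rho_0$ and $\|\mb{A}\|_F^2\ge c_0n$.

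(i) If $\delta=0$, the test is uniformly consistent whenever $T\to\infty$, however slowly.

(ii) If $\delta=\kappa$, the test is uniformly consistent when $T^3/n\to\infty$. When $T^3/n\to0$, the worst-case power of any test is at most its size plus $o(1)$.
\end{corollary}

\begin{remark}[Comparison of the power conditions]
Consider a circle in which each individual responds to her two neighbors with a fixed coefficient $a$, $0<|a|\le\rho_0/2$, and suppose the data are Gaussian, with an i.i.d.\ regressor and serially independent errors. The test of \citet{JL} needs $T>n$. The condition of \citet[Remark 2]{CLG} is $T^3/n\to\infty$. Ours is $\min\{n,T\}\to\infty$. The power results are not nested, however. Theorem 2 of \citet{CLG} covers non-Gaussian data, stronger interactions, a fixed number of links, and time effects combined with unequal row sums. $\blacksquare$
\end{remark}

\begin{remark}[Limits of robust testing]
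Suppose a test has level $\tau$, given $\mb{X}$, for all independent symmetric error paths, as our sign-change test does. Let the true errors be of this kind. Two limitations follow.

First, if all links lie among $d$ individuals, the power is at most $2^d\tau$. To see this, condition on their paths $\mb{y}_i-\mb{X}_i\bs{\beta}-\xi_i\bs{\iota}_T-\bs{\eta}$ and multiply these by independent random signs. The new data satisfy the null, and all signs are positive with probability $2^{-d}$. Some condition that spreads the links over many individuals is therefore necessary.

Second, replace the peer term in (\ref{model}) by the exogenous effect $\varsigma_i\sum_{j\ne i}\mb{X}_j\bs{\gamma}_{ij}$, with independent random signs $\varsigma_i$. This term can be absorbed into a symmetric error. The power, averaged over the signs, is then at most $\tau$ however large the $\bs{\gamma}_{ij}$ are. Endogenous effects escape this argument because they also transmit the peers' shocks, which is what the second factor in (\ref{product}) measures. $\blacksquare$
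\end{remark}

\section{Conclusion}\label{s:con}

Peer effects can be tested under two-way fixed effects without specifying either the network or the serial dependence of the errors. The proposed test is valid uniformly in the panel length and the regressors, and it attains the minimax detection rate in Gaussian designs.

The null theory retains independence across individuals, so a rejection may also reflect common shocks that the time effects do not absorb. The power theory is narrower than the null theory. It is restricted to Assumption 4 and $\|\mb{A}\|\le\rho_0$, and it concerns rates and not constants. We have not studied the finite-sample cost of the random split, which is a natural subject for further work.

\appendix
\numberwithin{equation}{section}

\section{Proof of Validity}

\begin{proof}[\textbf{Proof of Proposition \ref{p:size}}]
Condition on $\mb{X}$, the split, the $\bs{\nu}_k$ and $\{\ep_i\}_{i\in\cI}$. Under the null, this fixes every $\mb{z}_k$. As $\mb{M}_k\mb{z}_k=\mb{z}_k$, Equation (\ref{resid}) gives $\psi_k=\mb{z}_k'(\ep_{j_k}-\ep_{l_k})/\sqrt2$. These variables are independent by Assumption 1.

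(i) By (\ref{pad}), $\lambda\le\|\mb{z}_k\|\le\max\{\|\mb{z}_k^0\|,3\lambda\}$. Hence $\sum_k\|\mb{z}_k\|^2\ge m\lambda^2$ and $\sum_k\|\mb{z}_k\|^3\le54m\lambda^3$. Assumption 2 gives $\E\psi_k=0$, $\E\psi_k^2\ge\underline{\sigma}^2\|\mb{z}_k\|^2$ and $\E|\psi_k|^3\le(\sqrt2\,\overline{\sigma}\|\mb{z}_k\|)^3$. With $B^2=\sum_k\E\psi_k^2$, and since $m\ge n/7$,
\[
\ell:=B^{-3}\sum_k\E|\psi_k|^3\le Cb_n .
\]
For independent centered variables, the distribution function of the self-normalized sum (\ref{AR}) differs from $\Phi$ by at most an absolute constant times $\ell$ \citep{BBG,Shao}. This proves the first bound.

For the second, we may assume $\ell\le1$. The Berry-Esseen theorem applied to the random signs gives
\[
\big|\widehat{p}-2\{1-\Phi(|AR_S|)\}\big|\le C\sum_k|\psi_k|^3\Big/\Big(\sum_k\psi_k^2\Big)^{3/2}.
\]
The von Bahr-Esseen inequality gives $\E|\sum_k\psi_k^2-B^2|^{3/2}\le C\ell B^3$, so $\Pr(\sum_k\psi_k^2<B^2/2)\le C\ell$. Markov's inequality gives $\Pr(\sum_k|\psi_k|^3>\ell^{1/2}B^3)\le\ell^{1/2}$. The two p-values thus differ by at most $C\ell^{1/2}$, outside an event of probability $C\ell^{1/2}$. The second bound now follows from the first.

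(ii) Under Assumption 3, each $\psi_k$ is symmetric. Given $|\psi_1|,\dots,|\psi_m|$, the statistic $|\sum_k\psi_k|$ is therefore distributed as $|\sum_k\varsigma_k|\psi_k||$ with uniform signs, and $\widehat{p}$ is its exact upper-tail p-value.
\end{proof}

\section{Power Analysis}

In this appendix, $C$ and the constants in $O(\cdot)$ depend only on $\kappa$. Write
\[
\rho=\|\mb{A}\|\le\tfrac12,\qquad r=\|\mb{A}\|_F^2,\qquad \Delta^2=(r^{*}+\rho^2)/r,\qquad \Lambda=nT^2+\delta^2n^2T .
\]
Since $r\le n\rho^2\le n$,
\begin{equation}\label{small}
1/n\le\Delta^2,\qquad 1/T\le\Delta^2,\qquad \rho\le\Delta\sqrt r,\qquad n\Lambda\le(T^2r^{*})^2 .
\end{equation}
We may assume $\Delta\le\Delta_0$ for a constant $\Delta_0\le1$ chosen at the end, since otherwise Proposition \ref{p:power} is trivial. Until Lemma \ref{l:split}, the split is held fixed.

For a random vector or matrix, let $\|\mb{U}\|_2=(\E\|\mb{U}\|_F^2)^{1/2}$. We use Wick's formula, Hermite expansions, and two standard facts about polynomials of a Gaussian vector $\mb{w}$ \citep[see][]{Janson,BLM}.
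\begin{enumerate}
\item[(G1)] (Poincar\'e inequality.) $\|\mb{U}(\mb{w})-\E\mb{U}(\mb{w})\|_2^2\le\|\Var(\mb{w})\|\sum_a\|\partial_a\mb{U}(\mb{w})\|_2^2$.
\item[(G2)] (Hypercontractivity and H\"older's inequality.) For a bounded number of polynomials of bounded degree and $2\le p\le6$, $(\E\prod_j\|\mb{U}_j\|_F^p)^{1/p}\le C\prod_j\|\mb{U}_j\|_2$. The constant does not depend on any dimension.
\end{enumerate}

\subsection{Preliminaries}

Let $\mb{R}=(\mb{I}_n-\mb{A})^{-1}$ and $\mb{G}=\mb{R}-\mb{I}_n$. Then $\|\mb{G}\|\le2\rho$, $\|\mb{G}\|_F\le2\sqrt r$ and $\|\mb{G}-\mb{A}\|_F\le2\rho\sqrt r$. With $\mb{e}_i$ the $i$th unit vector, put $\mb{p}_i=\mb{e}_i-n_1^{-1}\sum_{j\in\cI}\mb{e}_j$ and $\mb{q}_k=(\mb{e}_{j_k}-\mb{e}_{l_k})/\sqrt2$. Equal row sums imply that $\mb{R}\bs{\iota}_n$ is proportional to $\bs{\iota}_n$. By Assumption 4(c), the fixed effects therefore cancel:
\[
\dy_i=\sum_j(\mb{R}'\mb{p}_i)_j\,\mb{J}(\beta\mb{x}_j+\ep_j),\qquad
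\ty_k=\sum_j(\mb{R}'\mb{q}_k)_j\,\mb{J}(\beta\mb{x}_j+\ep_j).
\]
Let $\ze_i=(\dy_i,\dx_i)$ and $\ch_k=(\tx_k,\ty_k)$. These are centered Gaussian vectors in $\mathbb{V}=\bs{\iota}_T^{\perp}\times\bs{\iota}_T^{\perp}$.

Let $\mb{K}_{\mb{A}}$ be the covariance matrix of all regressors and outcomes. It is obtained from $\mb{K}_{\mb{0}}$ by applying $\mb{R}\otimes\mb{I}_T$ to the outcomes. Hence its eigenvalues lie in $[1/C,C]$, $\|\mb{K}_{\mb{A}}-\mb{K}_{\mb{0}}\|\le C\rho$, and $\|\mb{K}_{\mb{A}}-\mb{K}_{\mb{0}}\|_F^2\le CTr$. The stacked vectors $(\ze_i)_i$ and $(\ch_k)_k$ are images of the data under linear contractions, so their joint covariance has norm at most $C$. Since $\|\mb{p}_i\|^2\ge1/2$ and $\|\mb{q}_k\|=1$, each $\ze_i$ and $\ch_k$ has covariance eigenvalues in $[1/C,C]$ on $\mathbb{V}$. The two stacked vectors are uncorrelated when $\mb{A}=\mb{0}$. Therefore $\mb{C}_{ik}=\Cov(\ze_i,\ch_k)$ and $d_k=T^{-1}\sum_{i\in\cI}\|\mb{C}_{ik}\|_F^2$ satisfy
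\begin{equation}\label{dk}
\sum_kd_k\le Cr,\qquad\max_kd_k\le C\rho^2 .
\end{equation}

For $\mb{w}=(\mb{a},\mb{b})$ and a $T\times T$ matrix $\mb{B}$, define
\[
\mb{F}(\mb{w})=T^{-1}\mb{a}\{\|\mb{a}\|^2\mb{b}-(\mb{a}'\mb{b})\mb{a}\}',\qquad
N(\mb{B},\mb{w})^2=\|\mb{B}\mb{a}\|^2+\|\mb{B}'\mb{a}\|^2+\|\mb{B}\mb{b}\|^2 .
\]
Then
\[
\mb{W}=\cH\sum_{i\in\cI}\mb{F}(\ze_i),\qquad
\psi_k^0:=\mb{z}_k^{0\prime}\mb{M}_k\ty_k=\langle\mb{W},\mb{F}(\ch_k)\rangle .
\]
The map $T\mb{F}$ is the diagonal of a four-linear map of norm at most two, and $T\langle\mb{B},\mb{F}(\mb{w})\rangle=\|\mb{a}\|^2\mb{a}'\mb{B}\mb{b}-(\mb{a}'\mb{b})\mb{a}'\mb{B}\mb{a}$. Differentiating, for unit directions $\mb{h}_1,\mb{h}_2$,
\begin{gather}
\|\partial_{\mb{h}_1}\mb{F}(\mb{w})\|_F\le C\|\mb{w}\|^3/T,\qquad
\|\partial_{\mb{h}_1}\partial_{\mb{h}_2}\mb{F}(\mb{w})\|_F\le C\|\mb{w}\|^2/T,\label{der}\\
\|\nabla_{\mb{w}}\langle\mb{B},\mb{F}(\mb{w})\rangle\|\le C\,T^{-1}\|\mb{w}\|^2N(\mb{B},\mb{w}).\label{grad}
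\end{gather}

Finally, let $\mb{u}_k=\ty_k-\beta(\mb{q}_k'\mb{R}\mb{q}_k)\tx_k$. It is uncorrelated with $\tx_k$, and hence independent of it. Since $\mb{F}(\ch_k)=\mb{F}(\tx_k,\mb{u}_k)$ is linear in $\mb{u}_k$,
\begin{equation}\label{center}
\E\mb{F}(\ch_k)=\mb{0}.
\end{equation}

\subsection{Variance of the Numerator}

\begin{lemma}\label{l:W}
$\|\mb{W}\|_2^2\le C\Lambda$. For any fixed signs $\varsigma_k$, the matrix $\widetilde{\mb{W}}=\cH\sum_k\varsigma_k\mb{F}(\ch_k)$ satisfies $\|\widetilde{\mb{W}}\|_2^2\le CnT^2$.
\end{lemma}

\begin{proof}
Each matrix depends on at most $2nT$ coordinates. By (\ref{der}), each partial derivative has second moment at most $CT$. So (G1) bounds both variances by $CnT^2$. Equation (\ref{center}) gives $\E\widetilde{\mb{W}}=\mb{0}$.

It remains to bound $\E\mb{W}$. Let
\[
\mb{P}=\E\dy_i\dy_i'=\sum_j(\mb{R}'\mb{p}_i)_j^2\,\mb{J}(\beta^2\bs{\Gamma}+\bs{\Sigma}_j)\mb{J},\qquad
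\mb{Q}=\E\dy_i\dx_i'=\beta(\mb{p}_i'\mb{R}\mb{p}_i)\mb{J}\bs{\Gamma}\mb{J}.
\]
As $\mb{Q}$ is symmetric, Wick's formula gives
\[
T\,\E\mb{F}(\ze_i)=\tr(\mb{P})\mb{Q}-\tr(\mb{Q})\mb{P}+(\mb{P}\mb{Q}-\mb{Q}\mb{P}).
\]
By Assumption 4(b), the images under $\cH$ of the first two terms have Frobenius norm at most $C\delta T^{3/2}$. The last term is unchanged when $\bs{\Gamma}$ is replaced by $\bs{\Gamma}-c\mb{I}_T$ in $\mb{Q}$, because $\mb{P}$ commutes with $\mb{J}$. It therefore obeys the same bound. Thus $\|\E\mb{W}\|_F\le C\delta n\sqrt T$.
\end{proof}

\begin{lemma}\label{l:var}
$\E N(\mb{W},\ch_k)^2\le C(\Lambda+T^3d_k)$, and $\Var(\sum_k\varsigma_k\psi_k^0)\le C(n\Lambda+T^3r)$ for any fixed signs $\varsigma_k$.
\end{lemma}

\begin{proof}
Fix $k$ and let $\mb{g}=\Var(\ch_k)^{-1/2}\ch_k$, a standard Gaussian vector on $\mathbb{V}$. Write $\ze_i=\ze_i^{\perp}+\mb{B}_i\mb{g}$, where $(\ze_i^{\perp})_i$ is independent of $\mb{g}$ and $\|\mb{B}_i\|_F\le C\|\mb{C}_{ik}\|_F$. Let $\mb{W}^{\perp}=\E[\mb{W}|(\ze_i^{\perp})_i]$. By independence and Jensen's inequality,
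\[
\E N(\mb{W}^{\perp},\ch_k)^2\le C\|\mb{W}^{\perp}\|_2^2\le C\Lambda .
\]
Let $\mb{h}$ run over an orthonormal basis of $\mathbb{V}$. Applying (G1) to $\mb{g}$ alone,
\[
\|\mb{W}-\mb{W}^{\perp}\|_2^2\le\sum_{\mb{h}}\Big\|\sum_i\partial_{\mb{B}_i\mb{h}}\mb{F}(\ze_i)\Big\|_2^2 .
\]
The inner sum is odd in $(\ze_i)_i$, so it has mean zero. A second use of (G1), with the second bound in (\ref{der}), bounds its second moment by $CT\sum_i\|\mb{B}_i\mb{h}\|^2$. Hence $\|\mb{W}-\mb{W}^{\perp}\|_2^2\le CT^2d_k$, and (G2) gives $\E N(\mb{W}-\mb{W}^{\perp},\ch_k)^2\le CT^3d_k$. This proves the first claim.

The same argument with the two families exchanged gives
\[
\E N(\widetilde{\mb{W}},\ze_i)^2\le C\Big(nT^2+T^2\sum_k\|\mb{C}_{ik}\|_F^2\Big).
\]
Now $\sum_k\varsigma_k\psi_k^0=\sum_k\varsigma_k\langle\mb{W},\mb{F}(\ch_k)\rangle=\sum_i\langle\widetilde{\mb{W}},\mb{F}(\ze_i)\rangle$. Use the first form to differentiate in $\ch_k$ and the second to differentiate in $\ze_i$. By (G1), (\ref{grad}) and (G2), the variance is at most
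\[
C\sum_k\E N(\mb{W},\ch_k)^2+C\sum_i\E N(\widetilde{\mb{W}},\ze_i)^2,
\]
and (\ref{dk}) completes the proof.
\end{proof}

\subsection{Mean of the Numerator}

Let $\gamma=\tr(\mb{J}\bs{\Gamma})/T$ and $\sigma_j^2=\tr(\mb{J}\bs{\Sigma}_j)/T$, which lie in $[1/(2\kappa),\kappa]$. Put $\mb{S}=\mathrm{diag}(\sigma_j^2)$ and
\[
\Theta=\sum_{i\in\cI}\sum_k(\mb{e}_i'\mb{A}\mb{q}_k)(\mb{e}_i'\mb{A}\mb{S}\mb{q}_k).
\]

\begin{lemma}\label{l:mean}
$|\E\psi_k^0|\le CT^2d_k$, and $\sum_k\E\psi_k^0=-\beta^2\gamma^3T^2\Theta+O\big((\rho+\Delta^{1/2})T^2r\big)$.
\end{lemma}

\begin{proof}
For random paths, write $[\mb{a},\mb{b}]=\E(\mb{a}'\mb{b})/T$. Let $\bar{\mb{v}}_i=[\dy_i,\dy_i]\dx_i-[\dy_i,\dx_i]\dy_i$.

\emph{Step 1.} We first show that
\begin{equation}\label{dyad}
\E\langle\mb{F}(\ze_i),\cH\mb{F}(\ch_k)\rangle=\gamma T^2[\dy_i,\tx_k][\bar{\mb{v}}_i,\mb{u}_k]+O(T^{3/4}\|\mb{C}_{ik}\|_F^2).
\end{equation}
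Decompose $\mb{F}(\ze_i)=\mb{U}_0+\mb{U}_1$ and $\cH\mb{F}(\ch_k)=\mb{V}_0+\mb{V}_1$, where $\mb{U}_0=\dy_i\bar{\mb{v}}_i'$ and $\mb{V}_0=\gamma\tx_k\mb{u}_k'$. The quantities $\|\dy_i\|^2/T$, $\dy_i'\dx_i/T$, $\|\tx_k\|^2/T$ and $\tx_k'\mb{u}_k/T$ have variances $O(1/T)$, and the last two have means $\gamma$ and $0$. By (G2), $\|\mb{U}_1\|_2$ and $\|\mb{F}(\ch_k)-\mb{V}_0\|_2$ are at most $C\sqrt T$. By (G1), (G2) and (\ref{grad}), each $\mb{U}\in\{\mb{U}_0,\mb{U}_1,\mb{V}_0,\mb{V}_1\}$ satisfies
\begin{equation}\label{weak}
\Var\langle\mb{B},\mb{U}\rangle\le C\|\mb{B}\|_F^2\quad\text{for every fixed }\mb{B}.
\end{equation}
As $\E\mb{V}_0=\mb{0}$, summing (\ref{weak}) over an orthonormal basis of $\mathcal{D}$ gives $\|\mb{V}_0-\cH\mb{V}_0\|_2^2\le CT$. Hence $\|\mb{V}_1\|_2\le C\sqrt T$ as well.

Pass to canonical coordinates, in which $\ze_i$ and $\ch_k$ are standard Gaussian and their cross-covariance is diagonal with entries $\varrho_1,\varrho_2,\dots$. Then $h:=\sum_a\varrho_a^2\le C\|\mb{C}_{ik}\|_F^2$. Expand $\mb{U}\in\{\mb{U}_0,\mb{U}_1\}$ and $\mb{V}\in\{\mb{V}_0,\mb{V}_1\}$ in orthonormal Hermite polynomials, with matrix coefficients $\mb{U}^{(\mu)}$ and $\mb{V}^{(\mu)}$ indexed by multi-indices $\mu$. Both are even polynomials of degree at most four, so
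\[
\mathrm{cov}(\mb{U},\mb{V}):=\E\langle\mb{U}-\E\mb{U},\mb{V}-\E\mb{V}\rangle=\sum_{|\mu|\in\{2,4\}}\varrho^{\mu}\langle\mb{U}^{(\mu)},\mb{V}^{(\mu)}\rangle .
\]
Taking $\mb{B}=\mb{U}^{(\mu)}$ in (\ref{weak}) shows that $\|\mb{U}^{(\mu)}\|_F\le C$ for $\mu\ne0$, and likewise for $\mb{V}$. Also, $\sum_{|\mu|=j}\varrho^{2\mu}\le h^j$. Since $\mb{U}_0$ and $\mb{V}_0$ are quadratic, the Cauchy-Schwarz inequality gives
\begin{gather*}
|\mathrm{cov}(\mb{U}_0,\mb{V}_1)|+|\mathrm{cov}(\mb{U}_1,\mb{V}_0)|\le Ch\sqrt T,\\
|\mathrm{cov}(\mb{U}_1,\mb{V}_1)|\le C\min\{(h+h^2)\sqrt T,\;T\}\le ChT^{3/4},
\end{gather*}
where the bound $T$ comes from $\|\mb{U}_1\|_2\|\mb{V}_1\|_2$. By Wick's formula,
\[
\mathrm{cov}(\mb{U}_0,\mb{V}_0)=\gamma T^2[\dy_i,\tx_k][\bar{\mb{v}}_i,\mb{u}_k]+\gamma\langle\E\dy_i\mb{u}_k',\E\tx_k\bar{\mb{v}}_i'\rangle,
\]
and the last term is $O(\|\mb{C}_{ik}\|_F^2)$. With (\ref{center}), this proves (\ref{dyad}).

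Both brackets in (\ref{dyad}) are $O(T^{-1/2}\|\mb{C}_{ik}\|_F)$. Summing over $i$ gives $|\E\psi_k^0|\le CT^2d_k$.

\emph{Step 2.} For arrays indexed by $(i,k)$, write $\simeq$ if their difference has Frobenius norm $O((\rho+\Delta)\sqrt r)$. The matrix with rows $(\mb{p}_i-\mb{e}_i)'$, $i\in\cI$, has Frobenius norm one. Replacing $\mb{p}_i$ by $\mb{e}_i$ in an array $\mb{p}_i'\mb{B}\mb{q}_k$ thus changes it by at most $\|\mb{B}\|$. By (\ref{small}), this change is negligible when $\|\mb{B}\|\le C\rho$.

Let $\omega_j=\beta^2\gamma+\sigma_j^2$ and $\bs{\Omega}=\mathrm{diag}(\omega_j)$. The vectors $\mb{p}_i$ and $\mb{q}_k$ have disjoint supports, and $\mb{q}_k'\mb{R}\mb{q}_k=1+O(\rho)$. Therefore
\begin{align*}
[\dy_i,\tx_k]&=\beta\gamma\,\mb{p}_i'\mb{G}\mb{q}_k\simeq\beta\gamma\,\mb{e}_i'\mb{A}\mb{q}_k,\\
[\dx_i,\mb{u}_k]&=\beta\gamma\,\mb{p}_i'\mb{G}'\mb{q}_k\simeq\beta\gamma\,\mb{e}_i'\mb{A}'\mb{q}_k,\\
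[\dy_i,\mb{u}_k]&=\mb{p}_i'(\mb{G}\bs{\Omega}+\bs{\Omega}\mb{G}'+\mb{G}\bs{\Omega}\mb{G}')\mb{q}_k-\beta^2\gamma(\mb{q}_k'\mb{R}\mb{q}_k)\,\mb{p}_i'\mb{G}\mb{q}_k\\
&\simeq\mb{e}_i'\mb{A}\mb{S}\mb{q}_k+\omega_i\,\mb{e}_i'\mb{A}'\mb{q}_k .
\end{align*}
All these arrays have Frobenius norm $O(\sqrt r)$. Moreover, $[\dy_i,\dy_i]=\omega_i+O(\rho+1/n)$ and $[\dy_i,\dx_i]=\beta\gamma+O(\rho+1/n)$. The terms in $\mb{A}'$ cancel, leaving
\[
[\bar{\mb{v}}_i,\mb{u}_k]\simeq-\beta\gamma\,\mb{e}_i'\mb{A}\mb{S}\mb{q}_k .
\]
Hence $\sum_{i,k}[\dy_i,\tx_k][\bar{\mb{v}}_i,\mb{u}_k]=-\beta^2\gamma^2\Theta+O((\rho+\Delta)r)$. By (\ref{dk}), the remainders in (\ref{dyad}) add up to $O(T^{7/4}r)$, and $T^{-1/4}\le\Delta^{1/2}$.
\end{proof}

\begin{lemma}\label{l:split}
With probability at least $1-C\Delta$ over the split, $\Theta\ge r/(128\kappa)$.
\end{lemma}

\begin{proof}
Let $\mb{B}=\sum_{i\in\cI}\mb{A}'\mb{e}_i\mb{e}_i'\mb{A}$. Expanding the products gives $2\Theta\ge Z_1/(2\kappa)-2\kappa Z_2$, where
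\[
Z_1=\sum_{i\ne j}\alpha_{ij}^2\,1\{i\in\cI,\ j\notin\cI\},\qquad Z_2=\sum_k|B_{j_kl_k}| .
\]
Since $n_1\ge n/2$ and $2m\ge n/4$, we have $\E Z_1\ge r/8$. Two indicators in $Z_1$ with no common index have covariance $O(1/n)$. The terms that share an index with a given $(i,j)$ lie in two rows and two columns of $\mb{A}$, so their total weight is at most $4\rho^2$. Thus $\Var(Z_1)\le4\rho^2r+Cr^2/n\le C\Delta^2r^2$.

Given $\cI$, any two individuals outside $\cI$ are paired with probability $1/(2m-1)$. By the Cauchy-Schwarz inequality, $\E(Z_2|\cI)\le\|\mb{B}\|_F\le\rho\sqrt r\le\Delta r$. Chebyshev's and Markov's inequalities now give $Z_1\ge r/16$ and $2\kappa Z_2\le r/(64\kappa)$ with probability at least $1-C\Delta$.
\end{proof}

\subsection{Completion of the Proof}

\begin{proof}[\textbf{Proof of Proposition \ref{p:power}}]
Fix a split for which the conclusion of Lemma \ref{l:split} holds. By Lemma \ref{l:mean}, we can choose $\rho_0$, $\Delta_0$ and $c_1>0$, depending only on $\kappa$, so that $|\sum_k\E\psi_k^0|\ge2c_1T^2r$. By (\ref{small}) and $n/T\le r^{*}$,
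\begin{equation}\label{noise}
n\Lambda+nT^3r+T^4\rho^2r\le C\Delta^2(T^2r)^2 .
\end{equation}
Averaging Lemma \ref{l:var} over all sign vectors gives $\sum_k\Var(\psi_k^0)\le C(n\Lambda+T^3r)$. Lemma \ref{l:mean} and (\ref{dk}) give $\sum_k(\E\psi_k^0)^2\le CT^4\rho^2r$. So both $\Var(\sum_k\psi_k^0)$ and $\sum_k\E(\psi_k^0)^2$ are at most $C\Delta^2(T^2r)^2$.

Next, let $\pi_k=\psi_k-\psi_k^0$ be the effect of the adjustment (\ref{pad}). Given the data, the $\pi_k$ are independent and centered, with variances at most $4\lambda^2\|\ty_k\|^2/(T-2)$. By H\"older's inequality,
\[
\E\Big(\sum_k\pi_k\Big)^2=\sum_k\E\pi_k^2\le Cm(\E\lambda^3)^{2/3}.
\]
We have $\lambda^3\le1+m^{-1}\sum_k\|\mb{z}_k^0\|^3$ and $\|\mb{z}_k^0\|\le T^{-1}\|\ch_k\|^2N(\mb{W},\ch_k)$. By (G2) and Lemma \ref{l:var}, $\E\|\mb{z}_k^0\|^3\le C(\Lambda+T^3d_k)^{3/2}$. Hence the last display is at most $C(n\Lambda+n^{1/3}T^3r)$, which (\ref{noise}) covers.

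We have shown that $|\E\sum_k\psi_k|\ge2c_1T^2r$, while $\Var(\sum_k\psi_k)$ and $\E\sum_k\psi_k^2$ are at most $C\Delta^2(T^2r)^2$. Therefore, given the split,
\[
\Pr(|AR_S|\le c)\le\Pr\Big(\Big|\sum_k\psi_k\Big|\le c_1T^2r\Big)+\Pr\Big(c\Big(\sum_k\psi_k^2\Big)^{1/2}\ge c_1T^2r\Big)\le C\Delta^2+Cc\Delta .
\]
The remaining splits have probability at most $C\Delta$.
\end{proof}

\section{Proof of the Lower Bound}

\begin{proof}[\textbf{Proof of Proposition \ref{p:lower}}]
We compare a mixture of null distributions with a mixture of alternatives, a standard method in minimax testing \citep{IS}. We use two facts about a $d\times d$ matrix $\mb{Z}$ of independent standard normals: $\E\|\mb{Z}\|\le2\sqrt d$ and $\Pr(\|\mb{Z}\|>3\sqrt d)\le e^{-d/2}$ \citep{DS}.

\emph{A prior for the serial correlation.} Let $\varphi(\mb{B})\propto\exp(-T\|\mb{B}\|_F^2/2)$ be the Gaussian density on symmetric $T\times T$ matrices. It is the law of $(\mb{Z}+\mb{Z}')/(2\sqrt T)$ with $d=T$, so it gives probability at least $1/2$ to $\{\|\mb{B}\|\le4\}$. Define the density
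\[
f(\mb{B})\propto\varphi(\mb{B})\min\{1,(5-\|\mb{B}\|)_+\}.
\]
Its normalizing integral is at least $1/2$, and it is supported on $\{\|\mb{B}\|\le5\}$. It is Lipschitz, and for symmetric $\mb{H}$,
\[
\int|\partial_{\mb{H}}f|\le2\Big(\int T|\langle\mb{B},\mb{H}\rangle|\,\varphi(\mb{B})\,d\mb{B}+\|\mb{H}\|\Big)\le4\sqrt T\|\mb{H}\|_F .
\]
So if $\mb{B}\sim f$, the total variation distance between the laws of $\mb{B}$ and $\mb{B}+\mb{H}$ is at most $2\sqrt T\|\mb{H}\|_F$.

\emph{The two mixtures.} Take $\beta=1$, $\bs{\Gamma}=\mb{I}_T$ and no fixed effects. Let $q=\lfloor n/2\rfloor\ge n/3$, $v=2r/q^2$, $\theta=\delta/(10\kappa)$ and $\mb{B}\sim f$. Call individuals $1,\dots,q$ senders and individuals $q+1,\dots,2q$ receivers. Everyone except the receivers has $\bs{\Sigma}_i=\mb{I}_T$.

Under the null, each receiver has error covariance $\bs{\Sigma}(\mb{B})=(1+2qv)\mb{I}_T+\theta\mb{B}$. Under the alternative, each receiver has error covariance $\mb{I}_T+\theta\mb{B}$. The coefficients $\alpha_{ij}$ with $i$ a receiver and $j$ a sender are then independent $N(0,v)$, and all others are zero. Since $\|\theta\mb{B}\|\le1/2$, $2qv\le1/2$ and $\|\theta\mb{B}\|_F\le\delta\sqrt T$, Assumption 4 holds in both cases.

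With probability at least $1-C/n$, we have $\|\mb{A}\|_F^2\ge q^2v/2=r$ and $\|\mb{A}\|^2\le9qv\le54r/n$. On this event the alternative belongs to $\mathcal{G}_1(r)$. It therefore suffices to show that the total variation distance $D$ between the two mixtures is at most $Cr/r^{*}$.

\emph{Bounding the distance.} The regressors and the outcomes of the non-receivers have the same law under both mixtures, and they are independent of $(\mb{A},\mb{B})$. Condition on them, and put
\[
\mb{H}=v\sum_{j\le q}(\mb{y}_j\mb{y}_j'-2\mb{I}_T).
\]
As the senders' outcomes are independent $N(\mb{0},2\mb{I}_T)$, we have $\E\|\mb{H}\|_F^2=4qv^2T(T+1)$, and so $\E\|\mb{H}\|_F\le CrT/n^{3/2}$. Given $\mb{B}$ as well, and after integrating out $\mb{A}$, the receivers' paths $\mb{y}_i-\mb{x}_i$ are i.i.d.\ centered Gaussian. Their covariance is $\bs{\Sigma}(\mb{B})$ under the null and $\bs{\Sigma}(\mb{B})+\mb{H}$ under the alternative.

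Both covariances are at least $\mb{I}_T/2$. For one receiver, the two Kullback-Leibler divergences add up to
\[
\tfrac12\tr\{\bs{\Sigma}(\mb{B})^{-1}\mb{H}(\bs{\Sigma}(\mb{B})+\mb{H})^{-1}\mb{H}\}\le2\|\mb{H}\|_F^2 .
\]
By Pinsker's inequality and convexity, $D\le\sqrt q\,\E\|\mb{H}\|_F\le CrT/n$.

If $\delta>0$, then also $\bs{\Sigma}(\mb{B})+\mb{H}=\bs{\Sigma}(\mb{B}+\mb{H}/\theta)$. The two conditional mixtures thus differ only by a shift of $\mb{B}$, which gives
\[
D\le\frac{2\sqrt T}{\theta}\,\E\|\mb{H}\|_F\le\frac{Cr}{\delta(n/T)^{3/2}} .
\]
The smaller of the two bounds is at most $Cr/r^{*}$.
\end{proof}

\end{document}
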